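\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbf E}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{Sharp Error Bounds for Bayes Prediction\\ in Arbitrary Classes of Binary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter's error bounds for Solomonoff prediction need a mixture that is close
to the true distribution in relative entropy. We prove error bounds without
this requirement. Let $\C$ be any class of probability measures on binary
sequences and $\rho$ any predictor. There is a prior on countably many
members of $\C$ whose Bayes rule makes at most $(1+o(1))\sqrt{2n\ln\ln n}$
more expected errors than $\rho$ in $n$ rounds, uniformly over all true
distributions in $\C$. The rule guesses the more probable bit and randomizes
only at near ties. The correction is optimal in the worst case, including its
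constant. Without randomization, the excess over the informed predictor is at
most twice that of $\rho$ plus $O(\sqrt{n\ln\ln n})$, and the factor 2 is
optimal. Hence, if any predictor attains the informed error rate throughout
$\C$, so does the deterministic Bayes predictor of some mixture of $\C$. If
each bit is preceded by an input from a countably infinite set, both upper
bounds hold with a correction $O(\sqrt n\ln^2n)$. The priors depend on $\C$
and $\rho$ but not on $n$. They are not claimed to be computable.
\end{abstract}

\section{Introduction}

Solomonoff's method \cite{Sol78} is to mix all candidate distributions and to
predict with the mixture $\xi$. Hutter \cite{Hut01} showed what this achieves
when wrong guesses are counted. If the true distribution $\mu$ has relative
entropy at most $H$ from $\xi$, then the predictor $\Theta_\xi$, which guesses
the more probable bit, is within $O(H+\sqrt{EH})$ errors of any competitor
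that makes $E$ errors. This covers countable classes, where $H$ is bounded for
each $\mu$, and regular parametric classes, where it grows logarithmically
\cite{MF98,Hut03}.

Guessing can be easy even where learning the probabilities is impossible.
Suppose a dealer switches between loaded coins by an arbitrary rule, but all
his coins clearly favor the same side. The best guess is soon known, although
every $\xi$ has linearly growing relative entropy from some such dealer. This
raises the question whether the method is \emph{complete}. Given an arbitrary
class of distributions and an arbitrary predictor, is there a mixture of the
class that guesses as well on every member? We show that there is, and we
determine the worst-case price exactly.

Two earlier results come closest. Wald's complete class theorem \cite{Wal50}
treats a fixed horizon, and its priors depend on that horizon. Ryabko
\cite{Rya10,Rya17,Rya18} proved that under \emph{logarithmic} loss every
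predictor is matched on every class by a countable mixture, up to $O(\ln n)$.
Together with Hutter's bound, this answers our question asymptotically for
classes whose probabilities can be learned. Logarithmic loss has a special
property: averaging two mixtures preserves the guarantees of both, up to a
constant. Priors for different horizons can therefore be built separately and
then added. For errors this fails. One additional member of the class, with
arbitrarily small weight, can ruin a good prior (Section \ref{det}).

We give two ways around this obstacle. The first chooses the priors for all
horizons together, as a fixed point. Fixed points have been used to obtain
forecasts that pass tests on all sequences, by Levin \cite{Lev76} and by Kakade
and Foster \cite{KF08}; see also defensive forecasting \cite{VTS05}. Those
forecasts need not be mixtures of a given class. M\"uller and Norets
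\cite{MN16} used a fixed point on priors to obtain frequentist coverage in a
single inference problem. The second way needs no compactness. It keeps adding
weight to members that are badly predicted, and we show that the total weight
added is finite.

Section \ref{pre} contains the notation and the lemma that takes the place of
the entropy bound. Section \ref{prob} treats randomized guesses and proves that
the price is $\sqrt{2n\ln\ln n}$. Section \ref{det} treats $\Theta_\xi$ itself.
Section \ref{side} allows inputs from a countably infinite set. The three
longer arguments are in the Appendices. The true distribution is assumed to
lie in the class. For failures of Bayes methods without this assumption, see
\cite{GL07,Rya16}.

\section{Preliminaries}\label{pre}

For a measure $\mu$ on infinite sequences, $\mu(x_{1:t})$ is the probability of
the prefix $x_{1:t}=x_1\ldots x_t$, and $x_{<t}=x_{1:t-1}$. A \emph{class} $\C$
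is any nonempty set of probability measures. A \emph{mixture} of $\C$ is the
average of its members under a prior. It is \emph{discrete} if the prior has
countable support.

A \emph{predictor} $\rho$ assigns to each history $x_{<t}$ a probability
$\rho_t\in[0,1]$ of guessing 1. It need not be computable. Its expected number
of errors under the true distribution $\mu$ is
\[
 E_{n\rho}:=\E_\mu\sum_{t=1}^n|\rho_t-x_t| .
\]
The \emph{forecast} of a measure $\xi$ is $q_t:=\xi(x_{<t}1)/\xi(x_{<t})$, with
$q_t:=\frac12$ if the denominator vanishes. Put
\[
 \beta_t:=\frac1{t(t+1)},\qquad\text{so that}\qquad\sum_{t\ge1}\beta_t=1 .
\]
We derive three predictors from $\xi$.
\begin{itemize}
\item The predictor $\xi$ guesses 1 with probability $q_t$.
\item The predictor $\Theta_\xi$ guesses 1 if and only if $q_t>\frac12$.
\item The predictor $\Sigma_\xi$ draws a threshold $c$ uniformly from
$[\frac{1-\beta_t}2,\frac{1+\beta_t}2]$ and guesses 1 if and only if $q_t>c$.
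We write $\sigma_t$ for the probability of this guess.
\end{itemize}
The first two are those of \cite{Hut01}. The third softens the threshold as in
\cite{FMG92}, and agrees with $\Theta_\xi$ unless $|2q_t-1|\le\beta_t$. As a
function of $q_t$, $\sigma_t$ is Lipschitz with constant $1/\beta_t$. For every
$\rho$,
\begin{equation}\label{diff}
 |\sigma_t-x_t|-|\rho_t-x_t|=(\sigma_t-\rho_t)(1-2x_t),
 \qquad(\sigma_t-\rho_t)(1-2q_t)\le\beta_t .
\end{equation}
The informed predictor $\Theta_\mu$ minimizes the error probability in each
round. We call $R_{n\rho}:=E_{n\rho}-E_{n\Theta_\mu}\ge0$ the \emph{excess} of
$\rho$.

We will need the following form of the known error bound \cite{MF98,Hut01}. If
$\xi\ge w\mu$ with $w>0$, then for every $\rho$
\begin{equation}\label{known}
 E_{n\Sigma_\xi}-E_{n\rho}\le1+\sqrt{2n\ln(1/w)} .
\end{equation}
Indeed, let $p_t$ be the forecast of $\mu$. By (\ref{diff}), round $t$
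contributes at most $\beta_t+2\E_\mu|q_t-p_t|$. Pinsker's inequality and the
chain rule give $2\sum_t\E_\mu(q_t-p_t)^2\le\ln(1/w)$, and Cauchy--Schwarz gives
(\ref{known}).

In an uncountable class, most members have no weight. The next lemma replaces
the weight of $\mu$ by the weight of a test applied to $\xi$. We state it for
any finite alphabet, where a forecast $q$ is a probability vector. A \emph{bet}
is a function $d(x_{1:t},q)\in[-1,1]$, continuous in $q$, such that
\[
 \sum_a q(a)\,d(x_{<t}a,q)\le\beta_t\qquad\text{for all }t,\ x_{<t},\ q .
\]
Thus the forecaster expects it to gain almost nothing. For a measure $\xi$ with
forecasts $q_t$, put
\[
 D_n:=\sum_{t\le n}d(x_{1:t},q_t),\qquad V_n:=\sum_{t\le n}d(x_{1:t},q_t)^2 .
\]
For a weight $v\in(0,1]$ and $\varepsilon>0$ let
\begin{equation}\label{H}
 H_n:=(1+\varepsilon)\Big(\ln\frac1v+\ln\ln(n+2)\Big)+C_\varepsilon ,
\end{equation}
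where $C_\varepsilon$ depends only on $\varepsilon$.

\medskip\noindent{\sc Lemma 1.}
{\sl Let $\C$ be a class over a finite alphabet. Let countably many bets be
given, with positive weights of sum at most 1. There is a discrete mixture
$\xi$ of $\C$ such that, for every $\mu\in\C$ and every given bet, of weight
$v$,
\begin{equation}\label{master}
 \E_\mu D_n\le2H_n+\sqrt{2H_n\E_\mu V_n}
 \qquad\text{for all }n\ge1,\ \varepsilon>0,
\end{equation}
and $\limsup_nD_n/\sqrt{2n\ln\ln n}\le1$ with $\mu$-probability 1. The prior
can be chosen to be at least one quarter of any prescribed discrete prior on
$\C$.}

\medskip
The proof is in Appendix \ref{appA}.

\section{Prediction with Randomized Guesses}\label{prob}

{\sc Theorem 1.}
{\sl Let $\C$ be any class of measures on binary sequences. Let $\mathcal R$ be
a countable set of predictors with weights $v_\rho>0$, $\sum_\rho v_\rho\le1$.
There is a discrete mixture $\xi$ of $\C$ such that the following hold for all
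$\mu\in\C$, $\rho\in\mathcal R$, $n\ge1$ and $\varepsilon>0$, with $v=v_\rho$ in
(\ref{H}):
\[
\begin{array}{rl}
 i)&E_{n\Sigma_\xi}\le E_{n\rho}+2H_n+\sqrt{2nH_n},\\[1mm]
 ii)&E_{n\Sigma_\xi}\le E_{n\rho}+6H_n+\sqrt{4E_{n\rho}H_n},\\[1mm]
 iii)&E_{n\xi}\le2E_{n\rho}+8H_n+\sqrt{12E_{n\rho}H_n},\\[1mm]
 iv)&\displaystyle\limsup_{n\to\infty}
 \frac{\sum_{t\le n}(|\sigma_t-x_t|-|\rho_t-x_t|)}{\sqrt{2n\ln\ln n}}\le1
 \quad\text{with $\mu$-probability 1.}
\end{array}
\]
Conversely, let $\rho$ always guess 1. There is a class of measures with
independent bits such that for every mixture $\xi$ of it, discrete or not, some
member $\mu$ satisfies
\[
\begin{array}{rl}
 v)&\displaystyle\limsup_{n\to\infty}
 \frac{E_{n\Sigma_\xi}-E_{n\rho}}{\sqrt{2n\ln\ln n}}\ge1,
 \quad\text{and likewise for $\Theta_\xi$.}
\end{array}
\]}

\noindent{\sc Corollary 1.}
{\sl For measures on binary sequences:
\begin{itemize}
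\item[$vi)$] For every $\C$ and $\rho$, some discrete mixture of $\C$ satisfies
\[
 \sup_{\mu\in\C}(E_{n\Sigma_\xi}-E_{n\rho})\le(1+o(1))\sqrt{2n\ln\ln n}.
\]
No smaller constant is valid for all $\C$ and $\rho$.
\item[$vii)$] For every $\C$, one discrete mixture of $\C$ satisfies, for all
$n\ge2$,
\[
 \sup_{\mu\in\C}R_{n\Sigma_\xi}\le
 \inf_\rho\sup_{\mu\in\C}R_{n\rho}+O(\sqrt{n\ln n}).
\]
\item[$viii)$] Let $K$ be prefix complexity. There is a mixture of the
computable measures, giving each $\nu$ weight at least $2^{-K(\nu)-2}$, for
which $(i)$--$(iii)$ hold for every computable $\rho$, with
$v_\rho=2^{-K(\rho)}$, and for every measure $\mu$, computable or not.
\end{itemize}}

Relations $(i)$ and $(v)$ are the main result. The upper bound involves neither
the size of the class nor the complexity of the true distribution. Whatever
knowledge of the class went into $\rho$ can be put into a prior. The lower bound
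concerns expected errors, so it does not follow from the usual law of the
iterated logarithm. It arises because one prior has to be divided among about
$\ln n$ time scales.

Relations $(ii)$ and $(iii)$ correspond to Theorems 2$(iii)$ and 1$(vi)$ of
\cite{Hut01}. There the competitor is arbitrary and the complexity of $\mu$
enters the bound. Here $\mu$ is any member of the class and the complexity of
the competitor enters. The mixture in $(viii)$ has both kinds of guarantee,
since the proofs in \cite{Hut01} use only dominance. Its weights are larger than
a fixed multiple of Solomonoff's, and we make no such claim for Solomonoff's
prior itself.

Lemma 1 applies equally to any finite alphabet, finite action set $\mathcal A$
and loss in $[0,1]$. Choose action $a$ with probability proportional to
$\exp(-\ell_a\ln|\mathcal A|/\beta_t)$, where $\ell_a$ is its expected loss under
the forecast. This choice is continuous in the forecast and within $\beta_t$ of
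optimal. Its loss minus that of a competitor is therefore a bet, and the proof
below gives $(i)$, $(ii)$ and $(iv)$ for that loss. One prior serves countably
many losses at once.

\medskip\noindent{\it Proof of Theorem 1.}
For each $\rho\in\mathcal R$ we use two bets of weight $v_\rho/2$,
\[
 d=|\sigma_t-x_t|-|\rho_t-x_t|,\qquad
 d'=\tfrac12|q_t-x_t|-|\rho_t-x_t| .
\]
The first is a bet by (\ref{diff}). The second has mean at most
$q_t(1-q_t)-\min\{q_t,1-q_t\}\le0$ under the forecast. Take $\xi$ from Lemma 1,
absorbing the halving of the weights in $C_\varepsilon$. Write $H=H_n$ and
$E=E_{n\rho}$.

Since $d^2\le1$, Lemma 1 gives $(i)$ and $(iv)$. Also
$d^2\le|\sigma_t-x_t|+|\rho_t-x_t|$. For $D=E_{n\Sigma_\xi}-E$, inequality
(\ref{master}) therefore gives $D\le2H+\sqrt{2H(2E+D)}$. If $D>2H$, squaring
yields $(D-3H)^2\le4EH+5H^2$. This proves $(ii)$.

Next, $d'^2\le\frac14|q_t-x_t|+|\rho_t-x_t|$. For $D=\frac12E_{n\xi}-E$ we get
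$D\le2H+\sqrt{H(3E+D)}$. If $D>2H$, then $(D-\frac52H)^2\le3EH+\frac94H^2$. Thus
$D\le4H+\sqrt{3EH}$, which is $(iii)$. Relation $(v)$ is proved in Appendix
\ref{appB}. \eop

\medskip\noindent{\it Proof of Corollary 1.}
Statement $(vi)$ follows from $(i)$ and $(v)$. For $(vii)$, choose for each $n$ a
predictor within 1 of the infimum and give it weight $1/(n(n+1))$. For $(viii)$,
prescribe in Lemma 1 the prior proportional to $2^{-K(\nu)}$. For fixed $\xi$,
both sides of $(i)$--$(iii)$ are continuous in the distribution of $x_{1:n}$, and
computable distributions are dense. \eop

\section{Prediction with Deterministic Guesses}\label{det}

We now remove the random threshold. For a true distribution of positive weight,
the treatment of ties does not affect the bounds of \cite{Hut01}. In an arbitrary
class, a fixed threshold can cost a factor 2 in the excess, and no more.

\medskip\noindent{\sc Theorem 2.}
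{\sl For all measures $\xi$ and $\mu$ on binary sequences,
\[
 i)\quad R_{n\Theta_\xi}\le2R_{n\Sigma_\xi}.
\]
For the mixture of Theorem 1, and all $\mu\in\C$ and $\rho\in\mathcal R$,
\[
 ii)\quad R_{n\Theta_\xi}\le2R_{n\rho}+4H_n+\sqrt{8nH_n}.
\]
For every $A\subseteq\{2,3,\ldots\}$ there are a class and a deterministic
predictor $\rho$ such that, for every mixture $\xi$ of the class, some member
$\mu$ satisfies
\[
 iii)\quad R_{n\Theta_\xi}=2R_{n\rho}=|A\cap[1,n]|\qquad\text{for all }n.
\]}

\noindent{\sc Corollary 2.}
{\sl For any class $\C$ of measures on binary sequences the following are
equivalent:
\begin{itemize}
\item[$iv)$] some predictor $\rho$ has $R_{n\rho}/n\to0$ for all $\mu\in\C$;
\item[$v)$] some discrete mixture $\xi$ of $\C$ has $R_{n\Theta_\xi}/n\to0$ for
all $\mu\in\C$.
\end{itemize}}

The corollary follows from $(ii)$ with $\mathcal R=\{\rho\}$. It says that, with
a suitable prior, $\Theta_\xi$ reaches the informed error rate on every class on
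which this is possible at all.

Relation $(iii)$ shows that the factor 2 cannot be lowered, even for such
classes: take $|A\cap[1,n]|\sim n^{3/4}$. The order of the additive term in
$(ii)$ cannot be lowered either. At the horizons used in Appendix \ref{appB} we
have $R_{n\rho}=o(\sqrt n)$, while
$R_{n\Theta_\xi}\ge(1-o(1))\sqrt{2n\ln\ln n}$.

\medskip\noindent{\it Example.}
A dealer has two boxes of coins. Those in the first show 1 with probability at
least $\frac23$, and those in the second with probability at most $\frac13$. He
selects one box for the whole game. In each round he takes a coin from it by an
arbitrary rule, which may depend on the past. Let $\C$ consist of all resulting
measures.

The probabilities cannot be learned. Against any forecaster the dealer can use
whichever of $\frac23$ and 1 is farther from the forecast. Guessing the majority
of the past bits, however, has bounded excess by Azuma's inequality. This rule is
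$\Theta_\xi$ for the equal mixture of the constant coins $0.99$ and $0.01$.

Now add the constant coin $\frac13$ to this mixture, with any positive weight, and
let the dealer always use the coin $\frac23$. The relative entropy per round is
about $0.23$ to the new coin and more than $0.9$ to each old one. The posterior
concentrates on the new coin, and the error rate rises from $\frac13$ to
$\frac23$. So dominating a good mixture does not make a mixture good, even when
all its components belong to the class.

\medskip\noindent{\it Proof of Theorem 2.}
Let $p_t$ be the forecast of $\mu$. In round $t$ the conditional excess of a
predictor is $|2p_t-1|$ times its probability of guessing the less likely bit.
The predictor $\Sigma_\xi$ makes the guess of $\Theta_\xi$ with probability at
least $\frac12$. This proves $(i)$, and Theorem 1$(i)$ then gives $(ii)$.

For $(iii)$, take all measures under which $x_1$ is a fair bit and
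$x_2x_3\ldots$ is a fixed sequence vanishing outside $A$. Let $\rho$ guess $x_1$
at times in $A$ and 0 at other times. Each time in $A$ adds $\frac12$ to its
excess. The forecasts of a mixture do not depend on $x_1$. We can therefore
choose the fixed sequence bit by bit so that $\Theta_\xi$ is wrong at every time
in $A$. At all other times both predictors have zero excess. \eop

\section{Prediction with Unbounded Inputs}\label{side}

In classification, the predictor sees an input $y_t$ before guessing $x_t$. We
let the inputs range over a countable set, such as the set of all finite strings.
Measures are now defined on sequences $y_1x_1y_2x_2\ldots$, with arbitrary
dependence between rounds. Predictors and forecasts depend on the history
$h_t=y_1x_1\ldots y_t$, and only errors on the $x_t$ are counted. Inequality
(\ref{known}) and Theorem 2$(i)$ keep their proofs, because the inputs add only
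nonnegative terms to the chain rule.

\medskip\noindent{\sc Theorem 3.}
{\sl There is an absolute constant $C$ such that the following holds with
$r_n:=C\sqrt n\ln^2(n+1)$. For every class $\C$ with countable inputs and every
predictor $\rho$, some discrete mixture $\xi$ of $\C$ satisfies, for all
$\mu\in\C$ and $n\ge1$,
\[
\begin{array}{rl}
 i)&E_{n\Sigma_\xi}\le E_{n\rho}+r_n,\\[1mm]
 ii)&R_{n\Theta_\xi}\le2R_{n\rho}+2r_n .
\end{array}
\]
In particular, Corollary 2 remains valid with countable inputs.}

\medskip
By Theorem 1$(v)$ the correction is optimal up to logarithmic factors. The proof
of Lemma 1 does not carry over, since even the distributions of $y_1$ may admit
no finite net. Instead we grow the prior, always adding a member on which it
currently fails. Later additions can undo earlier ones, as in the Example. The
next lemma limits the weight that can be spent in this way. For a nonzero finite
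measure $m$, $\Sigma_m$ refers to its normalization.

\medskip\noindent{\sc Lemma 2.}
{\sl Let $\mu_s$, $0\le s\le1$, be probability measures, constant in $s$ on each
of finitely many intervals, and let $m_s:=\int_0^s\mu_u\,du$. If the absolute
constant $C$ is large enough, then for every $\rho$ and $n\ge5$ the set of $s$ for
which
\[
 E_{n\Sigma_{m_s}}>E_{n\rho}+r_n\qquad\text{under the true distribution }\mu_s
\]
has Lebesgue measure at most $n^{-2}$.}

\medskip
The proof is in Appendix \ref{appC}.

\medskip\noindent{\it Proof of Theorem 3.}
Enlarge $C$ so that $r_n\ge n$ for $n\le4$. Since $\ell^1$ is separable, there is
a countable $\C_0\subseteq\C$ whose $n$-round marginals are dense among those of
$\C$ in total variation, for every $n$. Let $\xi_0$ be a mixture giving positive
weight to every member of $\C_0$. Write $G(m,\mu,n)$ for
$E_{n\Sigma_m}-E_{n\rho}$ under $\mu$. For $\mu\in\C_0$, dominated convergence
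shows that $G$ is continuous in $m\ge\xi_0$ with respect to total variation.

Start with $m=\xi_0$ and visit every pair $(\mu,n)\in\C_0\times\mathbb N$
infinitely often. At a visit, replace $m$ by $m+u\mu$, raising $u$ from 0 until
$G(m+u\mu,\mu,n)\le r_n$.

Suppose that at some moment the total mass is $M$. Rescaled by $1/M$, the process
so far is a path as in Lemma 2, with $\xi_0$ as its first piece. All further mass
was added while the bound failed for some $n\ge5$. Hence
\[
 \frac{M-1}M\le\sum_{n\ge5}n^{-2}<\frac14 .
\]
So every visit ends, and the measures converge in total variation to a limit of
mass at most $\frac43$. Its normalization $\xi$ is a discrete mixture of $\C$.
Each inequality $G\le r_n$ holds at infinitely many stages, hence in the limit.
By density it extends from $\C_0$ to $\C$. This proves $(i)$, and $(ii)$ follows
from Theorem 2$(i)$. \eop

\section{Conclusions}

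For counting errors on binary sequences, Bayes mixtures are complete. On any
class, a given predictor is matched by the softened Bayes rule of a suitable
discrete prior, at a worst-case price of $(1+o(1))\sqrt{2n\ln\ln n}$ expected
errors. A deterministic threshold can double the excess, but still reaches the
informed error rate whenever any predictor does so on the whole class.

Our bounds grow with $n$, so they do not show that a finite total number of errors
is preserved. We also leave open the exact price with countable inputs, and for
which classes the prior can be computed.

\appendix

\section{Proof of Lemma 1}\label{appA}

\paragraph{A single test.}
We mix over betting fractions, following Robbins \cite{Rob70}. For integers
$r\ge1$ and $j\ge0$ put
\[
 a_{rj}:=(1+1/r)^j,\qquad\lambda_{rj}:=\frac1{1+a_{rj}},\qquad
 u_{rj}:=\frac{2^{-r}}{r+1}(j+1)^{-1-1/r}.
\]
Then $\sum u_{rj}\le1$. With $v_d$ the weight of the bet $d$, define
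\[
 Z_n:=\sum_{d,r,j}v_du_{rj}\prod_{t\le n}
 \frac{1+\lambda_{rj}\,d(x_{1:t},q_t)}{1+\beta_t}.
\]
Each product lies in $(0,2^n]$, so $Z_n$ is continuous in the forecasts. Under any
measure $\xi$, using its own forecasts, $Z_n$ is a nonnegative supermartingale
with $Z_0\le1$. For $k\ge1$ let
\[
 n_k:=\lceil\exp\exp(k^4)\rceil,\qquad
 T_k:=\max\Big\{0,\ \max_{n\le n_k}\ln Z_n\Big\}\in[0,n_k].
\]
The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{ville}
 \xi(T_k>u)\le e^{-u}\qquad(u\ge0).
\end{equation}

\paragraph{Choice of the prior.}
Call a string possible if some member of $\C$ gives it positive probability. Let
$\xi_0$ be a discrete mixture of $\C$ that is positive on all possible strings.
We may take half of its prior to be the prescribed one. Since the alphabet is
finite, there is a finite $F_k\subseteq\C$ such that on strings of length $n_k$
every $\mu\in\C$ is within total variation distance $1/n_k$ of a member of $F_k$.

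Let $\Pi$ be the set of sequences $\pi=(\pi_k)_{k\ge1}$, where $\pi_k$ is a
probability vector on $F_k$. It is convex, and compact in the product topology.
Put
\[
 \nu_k:=\sum_{\mu\in F_k}\pi_k(\mu)\mu,\qquad
 \xi_\pi:=\tfrac12\xi_0+\sum_{k\ge1}2^{-k-1}\nu_k,
\]
and compute $T_k$ from the forecasts of $\xi_\pi$. On possible strings these
forecasts are continuous in $\pi$. Hence so are
\[
 g_k(\mu):=\max\{0,\ \E_\mu T_k-\E_{\nu_k}T_k\},\qquad\mu\in F_k .
\]
As in Nash's existence proof \cite{Nas51}, map $\pi$ to $\pi'$, where
\[
 \pi'_k(\mu):=\frac{\pi_k(\mu)+g_k(\mu)}{1+\sum_{\mu'\in F_k}g_k(\mu')}.
\]
By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact
convex subset of a locally convex Hausdorff space has a fixed point. Fix such a
$\pi$ and let $\xi=\xi_\pi$.

For each $k$, some $\mu$ with $\pi_k(\mu)>0$ has $\E_\mu T_k\le\E_{\nu_k}T_k$. Its
fixed point equation forces the denominator to be 1. So $g_k$ vanishes on $F_k$.
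Since $\nu_k\le2^{k+1}\xi$, (\ref{ville}) gives
\[
 \E_{\nu_k}T_k\le\int_0^\infty\min\{1,2^{k+1}e^{-u}\}\,du=1+(k+1)\ln2 .
\]
Passing from $F_k$ to $\C$ costs at most 1. Therefore
\begin{equation}\label{Tk}
 \E_\mu T_k\le k+3\qquad\text{for all }\mu\in\C,\ k\ge1 .
\end{equation}

\paragraph{The bounds.}
Let $k$ be least with $n\le n_k$, so that $k\le1+(\ln\ln(n+2))^{1/4}$. For
$|z|\le\lambda<1$ we have $\ln(1+z)\ge z-z^2/(2(1-\lambda))$. Keep a single term of
$Z_n$, use $\prod_t(1+\beta_t)\le e$, and divide by $\lambda_{rj}$. With $a=a_{rj}$
we obtain, on every sequence,
\begin{equation}\label{path}
 D_n\le(1+a)\Big(T_k+1+\ln\frac1{v\,u_{rj}}\Big)+\frac{V_n}{2a}.
\end{equation}
Fix $r$. If $a\le2\sqrt n$, then $j+1\le4r\ln(n+2)$. By (\ref{Tk}), the
expectation of the large bracket is then at most
\[
 h:=\ln(1/v)+(1+2/r)\ln\ln(n+2)+c_r,
\]
where $c_r\ge1$ depends only on $r$. Let $V=\E_\mu V_n\le n$ and
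$a^*=\sqrt{V/(2h)}$, and take the smallest $a_{rj}\ge a^*$. It is at most
$\max\{1,(1+1/r)a^*\}\le2\sqrt n$. Hence
\[
 \E_\mu D_n\le2h+(1+1/r)\sqrt{2Vh}.
\]
For suitable $r=r(\varepsilon)$ and $C_\varepsilon$ we have $(1+1/r)^2h\le H_n$.
This proves (\ref{master}).

By (\ref{Tk}), $\sum_k\mu(T_k>k^3)<\infty$. So with $\mu$-probability 1 the term
$T_k$ in (\ref{path}) is $o(\ln\ln n)$. Use $V_n\le n$ and the smallest
$a_{rj}\ge\sqrt{n/(2\ln\ln n)}$. Then
$\limsup_nD_n/\sqrt{2n\ln\ln n}\le(1+1/r)^2$ for every $r$. \eop

\section{Proof of Theorem 1$(v)$}\label{appB}

\paragraph{The class.}
Let block $B_j$ consist of the rounds in $((j-1)!,\,j!]$. For $i\ge300$, group $i$
consists of the $N=2^i$ blocks with $2^i\le j<2^{i+1}$. Within this group put
$\eta=i^{-1/4}$ and define $\delta_j>0$ by
\[
 2|B_j|\delta_j^2=(1-4\eta)\ln N .
\]
A member of the class selects one block in each group. All bits are independent.
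In $B_j$ the probability of a 1 is $\frac12+\delta_j$ if the block is selected, and
$\frac12-\eta\delta_j$ otherwise. Bits before group 300 are fair.

Fix a mixture $\xi$. Let $\nu_j$ be the distribution of the bits of group $i$ when
$j$ is selected. Given any history up to the start of the group, $\xi$ restricts to
$\sum_jw_j\nu_j$ for some probability vector $w$. All estimates below are for
$i\to\infty$ and are uniform in $w$.

\paragraph{Most blocks have little weight.}
Call $j$ \emph{light} if
\[
 w_j\le N^{-1+\eta/2}\sum_{l>j}w_l\qquad\text{or}\qquad w_j\le N^{-3}.
\]
Follow the tail sums $\sum_{l\ge j}w_l$ backwards through the group. At the last
index that is not light, the sum exceeds $N^{-3}$. Each earlier such index
multiplies it by more than $1+N^{-1+\eta/2}$. As the sum never exceeds 1, at most
$1+6N^{1-\eta/2}\ln N=o(N)$ indices are not light.

\paragraph{A light block goes unnoticed.}
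Let $L_l$ be the likelihood ratio of ``selected'' against ``not selected'' on the
part of $B_l$ seen so far. Its logarithm is a sum of independent, identically
distributed terms. Under either hypothesis the sum over the whole block has
variance $O(\ln N)$, and its mean has absolute value
\[
 2|B_l|(1+\eta)^2\delta_l^2+o(1)\le(1-2\eta)\ln N+o(1).
\]
By Kolmogorov's maximal inequality, any one given $L_l$ stays in
$[N^{-1+\eta},N^{1-\eta}]$ at all times with probability
$1-O(1/(\eta^2\ln N))=1-o(1)$.

Let $j$ be light and draw the data from $\nu_j$. Apply this estimate to $j$ and to
an index $j^*$ of largest weight, so $w_{j^*}\ge1/N$. During $B_j$ the posterior odds
of $j$ are $w_jL_j/\sum_{l\ne j}w_lL_l$, and $L_l=1$ for $l>j$. Under the first
condition for lightness the odds are at most $N^{-\eta/2}$. Under the second,
$j^*\ne j$ and the odds are at most $N^{-3}N^{1-\eta}/N^{-2}=N^{-\eta}$. Thus, with
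probability $1-o(1)$,
\[
 q_t\le\tfrac12-\eta\delta_j+2\delta_jN^{-\eta/2}<\tfrac12(1-\beta_t)
 \qquad\text{for all }t\in B_j .
\]
The last step uses $N^{-\eta/2}=o(\eta)$ and
$\beta_t\le((j-1)!)^{-2}=o(\eta\delta_j)$. On this event both $\Sigma_\xi$ and
$\Theta_\xi$ guess 0 throughout $B_j$.

\paragraph{Choice of $\mu$.}
We select the blocks group by group. The earlier selections fix the distribution of
the history before group $i$. Averaging over this history and over $j$, we find a $j$
whose selection makes the preceding event have probability $1-o(1)$. Select it.

In $B_j$ the predictor $\rho$ is optimal, and each guess of 0 adds $2\delta_j$ to the
excess. Let $n=j!$. Then $|B_j|\sim n$ and $\ln N\sim\ln\ln n$, so in this block each
Bayes predictor has excess at least
\[
 (1-o(1))\,2\delta_j|B_j|=(1-o(1))\sqrt{2n\ln\ln n}.
\]
Before $B_j$, the excess of any predictor is at most
$\sum_{l<j}2\delta_l|B_l|=O(\sqrt{(j-1)!\ln j})=o(\sqrt n)$. There is one such $n$ in
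every group, which proves $(v)$. \eop

\section{Proof of Lemma 2}\label{appC}

Draw $s$ uniformly from $[0,1]$ and then the data from $\mu_s$. Write $\mathbf P$ and
$\E$ for this joint distribution. The data alone have distribution $m_1$. Let
$\sigma^s_t$ be the probability that $\Sigma_{m_s}$ guesses 1 at $h_t$, and put
\[
 X_t:=(\sigma^s_t-\sigma^1_t)(1-2x_t),\qquad Y_t:=(\sigma^1_t-\rho_t)(1-2x_t).
\]
It suffices to prove
\begin{equation}\label{goal}
 \mathbf P\Big(\sum_{t\le n}(X_t+Y_t)>r_n-1\Big)\le n^{-3}.
\end{equation}
Indeed, the sum is at most $n$. So for each $s$ in the set described in the lemma,
this event has conditional probability at least $1/n$.

Under $m_1$, the mean of $Y_t$ given $h_t$ is at most $\beta_t$. By the
Azuma--Hoeffding inequality, $\sum_tY_t\le1+\sqrt{12n\ln n}$ except with probability
$n^{-6}$. It remains to bound $\sum_tX_t$.

\paragraph{Means over intervals of $s$.}
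Let $I\subseteq[1,n]$ be a set of consecutive rounds, $X_I:=\sum_{t\in I}X_t$, and $h$
a history at the first round of $I$. Let $J$ be an interval with endpoints $a<b$, and
put $\Delta:=m_b-m_a$. If $\Delta(h)>0$, we claim that
\begin{equation}\label{window}
 \big|\E[X_I\mid h,\ s\in J]\big|\le
 3+\sqrt{2|I|\Big(1+\ln\frac{m_1(h)}{\Delta(h)}\Big)} .
\end{equation}
The reason is that the errors incurred while a measure grows depend almost only on
its endpoints. This is a continuous form of the ``be the leader'' argument
\cite{KV05}. Define
\[
 \Phi(m):=\sum_{t\in I}\ \sum_{h_t\text{ extending }h}
 \E_c\,2\min\{c\,m(h_t0),\,(1-c)\,m(h_t1)\},
\]
where $c$ is the random threshold of round $t$. Consider any increasing, piecewise
linear path $m$ from $m_a$ to $m_b$, with derivative $\dot m$. Almost everywhere, the
derivative of the minimum is $c\,\dot m(h_t0)$ if threshold $c$ leads to the guess 1,
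and $(1-c)\dot m(h_t1)$ otherwise. On intervals where the two arguments tie, these
derivatives agree.

Both $2c$ and $2(1-c)$ are within $\beta_t$ of 1. Now integrate, along the path, the
errors that $\Sigma_m$ makes in $I$ on extensions of $h$, weighted by $\dot m$. The
result is within $\Delta(h)$ of $\Phi(m_b)-\Phi(m_a)$. The same integral for the fixed
predictor $\Sigma_{m_1}$ does not depend on the path at all.

For the actual path, the difference of the two integrals is
$\Delta(h)\,\E[X_I\mid h,s\in J]$. Replacing that path by $m_a+u\Delta$, $0\le u\le1$,
changes the difference by at most $2\Delta(h)$. Conditioned on $h$, both $m_a+u\Delta$
and $m_1$ dominate $\Delta(\cdot\mid h)$ with weight at least $u\Delta(h)/m_1(h)$. Apply
(\ref{known}) on the rounds in $I$ to each of the two predictors, with the other as
competitor. Under $\Delta(\cdot\mid h)$ their expected errors differ in absolute value by
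at most
\[
 1+\sqrt{2|I|\ln\frac{m_1(h)}{u\Delta(h)}} .
\]
Integration over $u$ and Jensen's inequality give (\ref{window}).

\paragraph{A filtration with few intervals.}
For $x\in\{0,1\}$, round $m_s(h_tx)$ down to a multiple of $n^{-22}m_1(h_t)$. Let
$\tilde X_t$ be $X_t$ with $\sigma^s_t$ computed from these two rounded values. The event
$m_s(h_t)<n^{-11}m_1(h_t)$ has probability at most $n^{-11}$, since for each history $h$ it
contributes at most $n^{-11}m_1(h)$. Outside this event, rounding changes the forecast by
at most $2n^{-11}$. As $1/\beta_t\le2n^2$,
\begin{equation}\label{round}
 \E|X_t-\tilde X_t|\le n^{-11}+4n^{-9}\le n^{-8}.
\end{equation}

Let $\F_t$ be generated by $h_t$ and the rounded values from the rounds before $t$. Then
$\tilde X_t$ is $\F_{t+1}$-measurable. For a fixed history, each rounded value is
nondecreasing in $s$ and changes at most $n^{22}$ times. So for $t\le n$ the atoms of $\F_t$
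have the form $\{h_t=h,\ s\in J\}$, with at most $2n^{23}$ intervals $J$ for each $h$. Such
an atom has probability $\Delta(h)$. The atoms with $\Delta(h)<n^{-32}m_1(h)$ therefore have
total probability at most $2n^{-9}\le n^{-8}$.

Write $\F_I:=\F_{\min I}$ and
\[
 A_I:=\E\Big[\sum_{t\in I}\tilde X_t\ \Big|\ \F_I\Big],\qquad
 b_I:=3+\sqrt{2|I|(1+32\ln n)} .
\]
Let $\bar A_I$ be $A_I$ clipped to $[-b_I,b_I]$. By (\ref{window}), (\ref{round}) and
$|X_I|\le n$,
\begin{equation}\label{clip}
 \E|A_I-\bar A_I|\le2n^{-7}.
\end{equation}

\paragraph{Summation over scales.}
We use a dyadic martingale decomposition, as in \cite{PUW07}. Pad the sequence
$\tilde X_t$ with zeros to length $2^L<2n$, and let $I_0=[1,2^L]$. If a dyadic interval $I$
has left half $I'$ and right half $I''$, then $A_I=A_{I'}+\E[A_{I''}\mid\F_I]$. Hence
\[
 \sum_t\tilde X_t=A_{I_0}+\sum_{|I|\ge2}\big(A_{I''}-\E[A_{I''}\mid\F_I]\big)
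 +\sum_t\big(\tilde X_t-A_{\{t\}}\big).
\]
Replace $A$ by $\bar A$ in the first term and in the middle sum. By (\ref{round}) and
(\ref{clip}), the resulting expression differs from $\sum_tX_t$ by at most $9n^{-6}$ in
mean absolute value. So the difference exceeds 1 with probability at most $9n^{-6}$.

The first term is now $O(\sqrt{n\ln n})$. For each of the $L$ values of $|I|$, the middle sum
contains at most $2n/|I|$ martingale differences, each of size $O(\sqrt{|I|\ln n})$. By
Azuma--Hoeffding their total is $O(\sqrt n\ln n)$ except with probability $n^{-6}$. The last
sum is $O(\sqrt{n\ln n})$ except with the same probability.

Altogether $\sum_t(X_t+Y_t)\le O(\sqrt n\ln^2n)$, with an absolute constant, except with
probability $(L+11)n^{-6}\le n^{-3}$. This proves (\ref{goal}). \eop

\end{document}
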